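\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Distances along trees determine shape\\ exactly up to dimension five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The object shape of Virta (2023) summarizes a distribution by an expected product of distances along a path with two edges. Replacing the path with an arbitrary tree gives the tree moments, each of which can be computed from a sample in quadratic time. We ask whether these statistics capture all of shape, and find a sharp threshold. For $p \leq 5$, they identify a distribution on $\R^p$ up to isometry within the class of light-tailed distributions not supported on an algebraic hypersurface. No smoothness or asymmetry is assumed, although the same statement is known to fail for finite point clouds in $\R^3$. For every $p \geq 6$, there are two non-congruent convex bodies whose uniform distributions have the same tree moments. We also characterize equality of tree moments in all dimensions, and treat spheres, heavy tails and trees of bounded radius.
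\end{abstract}

\section{Introduction}

In object data analysis, one sees a sample only through the distances between its members. A basic question is then which summaries of the distances are rich enough to describe the underlying distribution. For a distribution $P$ on a metric space $(\mathcal{X}, d)$, \citet{virta} proposed the \textit{object shape}
\begin{align*}
O(P) = \frac{E \{ d(X_1, X_2)^2 d(X_1, X_3)^2 \}}{E \{ d(X_1, X_2)^4 \}},
\end{align*}
where $X_1, X_2, \ldots$ are i.i.d.\ from $P$, and showed that it recovers several classical notions of symmetry. A single number cannot describe everything that remains of $P$ once position and size are removed. Our aim is to find out whether statistics of the same kind can do so jointly.

Both moments in $O(P)$ multiply distances along the edges of a tree. Accordingly, for a finite tree $T$ whose edges $\{i, j\}$ carry non-negative integer weights $a_{ij}$, we define the \textit{tree moment}
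\begin{align}\label{eq:tree}
M_T(P) = E \Big\{ \prod_{\{i, j\} \in T} d(X_i, X_j)^{2 a_{ij}} \Big\}.
\end{align}
A tree never closes a triangle, so the distances in \eqref{eq:tree} do not fix a single angle. Nevertheless, we prove the following.

\begin{itemize}
\item[(i)] In $\R^p$ with $p \leq 5$, two light-tailed distributions that satisfy no polynomial constraint and have the same tree moments are congruent. For every $p \geq 6$ this fails, even for uniform distributions on convex bodies. For data on the sphere $\mathbb{S}^q$, the corresponding range is $q \leq 4$.
\item[(ii)] In every dimension, equality of tree moments is equivalent to an isomorphism between two algebras of polynomials that are closed under the Laplacian. One consequence is that the ambiguity in (i) cannot occur when the covariance matrix has distinct eigenvalues.
\item[(iii)] For $2 \leq p \leq 5$ and almost everywhere continuous densities with bounded support, trees of radius at most $p$ suffice. In particular, three rounds of distance profiles identify every solid in $\R^3$ whose boundary has zero volume.
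\end{itemize}

If all graphs are allowed in \eqref{eq:tree}, the moments determine any compact metric measure space, by the reconstruction theorem of \citet{gromov}. See \citet{xu} for recent statistics built on the laws of full distance matrices. Trees are the computationally cheap part of this family. Stars correspond to the local distance distributions of \citet{memoli}, known in statistics as distance profiles \citep{dubey}. The inverse problem for these was studied by \citet{needham}, whose positive results concern special classes such as spheres and generic metric trees. General trees correspond to colour refinement, also called the one-dimensional Weisfeiler--Leman test \citep{dvorak, dell, grebik}, which \citet{chen} related to Gromov--Wasserstein distances.

The closest earlier results are for finite point clouds. Generic clouds are determined by their pairwise distances alone \citep{boutin}. For arbitrary clouds in $\R^p$, \citet{dellerose} showed that the $(p-1)$-dimensional Weisfeiler--Leman test suffices, so that trees are enough in the plane. In $\R^3$ they are not, by the counterexamples of \citet{pozdnyakov}. Our results show that, up to dimension five, such examples depend on the support being confined to an algebraic hypersurface. We are not aware of an earlier completeness theorem for trees that covers all light-tailed densities in some dimension $p \geq 3$.

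The proof links tree moments to the Laplacian algebras introduced by \citet{mendesradeschi} in the study of Riemannian foliations. We show that, for $p \leq 5$, each isomorphism of such algebras comes from an orthogonal transformation. This step is related to the homogeneity theorems for low-dimensional foliations of spheres \citep{gromoll, radeschi} and to the lifting of isometries of orbit spaces \citep{mendes}, but we use none of these results. The counterexample in dimension six is built from a quartic polynomial of \citet{cartan40}.

\section{Main result}\label{sec:main}

Let $(\mathcal{X}, d)$ be the Euclidean space $\R^p$, and write $X \sim P$ and $Y \sim Q$. We call $P$ and $Q$ \textit{congruent} if $g(X) \sim Q$ for some isometry $g$ of $\R^p$. We work under the following condition.

\begin{assumption}\label{assu}
The distribution $P$ has the following two properties.
\begin{itemize}
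\item[(i)] $E \{ \exp( c \| X \| ) \} < \infty$ for some $c > 0$.
\item[(ii)] No non-zero polynomial $f$ satisfies $f(X) = 0$ almost surely.
\end{itemize}
\end{assumption}

Part (i) ensures that the moments of $P$ exist and determine it, and will be removed in Section \ref{sec:heavy}. Part (ii) holds whenever $P$ has a density. It also allows many singular distributions, for instance those whose support is a curve or a fractal lying in no algebraic hypersurface. It cannot be dropped, as the point clouds of \citet{pozdnyakov} show.

\begin{theorem}\label{theo:main}
\leavevmode
\begin{itemize}
\item[(i)] Let $p \leq 5$ and let $P, Q$ satisfy Assumption \ref{assu}. Then $M_T(P) = M_T(Q)$ for all weighted trees $T$ if and only if $P$ and $Q$ are congruent.
\item[(ii)] Let $p \geq 6$. There are two non-congruent convex bodies in $\R^p$ whose uniform distributions have the same tree moments.
\end{itemize}
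\end{theorem}

For a scale-free version, let $|T|$ be the total weight of $T$ and put
\begin{align*}
O_T(P) = \frac{M_T(P)}{[ E \{ d(X_1, X_2)^4 \} ]^{|T|/2}}.
\end{align*}
The path with two edges of unit weight gives the object shape. By Theorem \ref{theo:main}, the numbers $O_T(P)$ identify the distributions of Assumption \ref{assu} up to location, orientation and scale precisely when $p \leq 5$.

We next explain where the threshold comes from. Denote $\rho(x) = \| x \|^2$ and let $\Delta$ be the Laplacian. A \textit{Laplacian algebra} \citep{mendesradeschi} is an algebra of real polynomials on $\R^p$ that contains $1$ and $\rho$ and is closed under $\Delta$. By an \textit{isomorphism} of Laplacian algebras we mean an algebra isomorphism $\Phi$ with $\Phi \rho = \rho$ and $\Phi \Delta = \Delta \Phi$. The \textit{rank} of an algebra $\cA$ of polynomials is the maximum over $x$ of the dimension of $\{ \nabla f(x) \mid f \in \cA \}$. Finally, let
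\begin{align*}
\mu_k^P(x) = E ( \| x - X \|^{2k} ), \quad k = 0, 1, 2, \ldots,
\end{align*}
be the even moments of the distance profile of the point $x$. These are polynomials in $x$.

\begin{theorem}\label{theo:algebra}
Let $p \geq 1$ and let $P, Q$ have mean zero and satisfy Assumption~\ref{assu}. Then $P$ and $Q$ have the same tree moments if and only if there is an isomorphism $\Phi: \cA \to \cB$ of Laplacian algebras such that $\mu_k^P \in \cA$ and $\Phi \mu_k^P = \mu_k^Q$ for all $k$.
\end{theorem}

Thus averaging along trees gives access to differentiation in the ambient space, however irregular $P$ may be. What is left is a question of geometry.

\begin{theorem}\label{theo:rigid}
Let $\Phi: \cA \to \cB$ be an isomorphism of Laplacian algebras on $\R^p$. Assume that $p \leq 5$, or that $\cA$ has rank at least $p - 1$. Then there is an orthogonal transformation $g$ such that $(\Phi f) \circ g = f$ for all $f \in \cA$.
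\end{theorem}

Tree moments are easy to estimate. Let $P_n$ be the empirical distribution of a sample of size $n$ and let $B_n = \{ d(X_i, X_j)^2 \}$. To compute $M_T(P_n)$, choose a root and place a vector of ones at every leaf other than the root. Move the vectors towards the root, multiplying by $n^{-1}$ times the elementwise $a$th power of $B_n$ along an edge of weight $a$, and taking elementwise products where branches meet. The mean of the vector at the root is $M_T(P_n)$, and the cost is $\mathcal{O}(n^2)$ per edge. Since $M_T(P)$ is a polynomial in finitely many ordinary moments, the estimator is strongly consistent. Hence, if $T_1, T_2, \ldots$ lists the weighted trees, then
\begin{align*}
\sum_{i = 1}^\infty 2^{-i} \min \{ 1, | M_{T_i}(P) - M_{T_i}(Q) | \}
\end{align*}
is, for $p \leq 5$, a metric on the congruence classes of the distributions in Assumption \ref{assu}. It can be estimated consistently without aligning the two samples.

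\section{Example scenarios}\label{sec:cases}

\subsection{Introduction}

We first describe the pair behind Theorem \ref{theo:main}(ii). We then give a condition that excludes such pairs in all dimensions, and treat two kinds of data that fall outside Assumption \ref{assu}. Compositional data need no separate discussion. The simplex with the Aitchison metric is isometric to a Euclidean space, and Theorem \ref{theo:main}(i) applies to compositions with at most six parts.

\subsection{Random triangles in space}\label{sec:triangles}

For $p \geq 6$, write $x = (u, v, w) \in \R^3 \times \R^3 \times \R^{p - 6}$ and let
\begin{align}\label{eq:H}
H(x) = ( \| u \|^2 + \| v \|^2 )^2 - 8 \| u \times v \|^2.
\end{align}
Up to sign and choice of coordinates, this is the isoparametric quartic of \citet{cartan40}. The two bodies of Theorem \ref{theo:main}(ii) are
\begin{align}\label{eq:bodies}
C_\pm = \{ x \in \R^p \mid \| x \|^4 \pm \varepsilon H(x) \leq 1 \},
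\end{align}
for a sufficiently small $\varepsilon > 0$.

When $p = 6$, we may read $(u, v)$ as the Helmert coordinates of a triangle in $\R^3$. The ratio $H(x)/\| x \|^4$ then equals $1$ for collinear triangles and $-1$ for equilateral ones, which are also the two extreme configurations of the object shape. One of the two populations leans towards equilateral triangles and the other towards collinear ones, yet no tree moment tells them apart.

\subsection{Distinct principal variances}

The previous example has a great deal of symmetry. The next result shows that some symmetry in the covariance matrix is necessary in any dimension.

\begin{theorem}\label{theo:cov}
Let $p \geq 1$ and let $P, Q$ satisfy Assumption \ref{assu} and have the same tree moments. If the covariance matrix of $P$ has at least $p - 1$ distinct eigenvalues, then $P$ and $Q$ are congruent.
\end{theorem}

Even with $p$ distinct eigenvalues, the principal axes are defined only up to $2^p$ choices of sign. Theorem \ref{theo:cov} shows that the tree moments resolve these choices with no condition on skewness.

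\subsection{Directional data}

Equip the unit sphere $\mathbb{S}^q \subset \R^{q + 1}$, $q \geq 1$, with the chordal metric. Say that $P$ is \textit{unconstrained} on $\mathbb{S}^q$ if every polynomial that vanishes $P$-almost surely vanishes on the whole sphere. On the circle, this only means that the support is infinite.

\begin{theorem}\label{theo:sphere}
\leavevmode
\begin{itemize}
\item[(i)] For $q \leq 4$, two unconstrained distributions on $\mathbb{S}^q$ with the same tree moments differ by an orthogonal transformation.
\item[(ii)] For $q \geq 5$, the distributions with densities $1 \pm H/2$ relative to the uniform distribution have the same tree moments and are not congruent.
\end{itemize}
\end{theorem}

\subsection{Heavy tails and point clouds}\label{sec:heavy}

When moments do not exist, we use laws in their place. Say that $P$ and $Q$ have the same \textit{tree laws} if, for every tree $T$, the vector of edge lengths $\{ d(X_i, X_j) \}_{\{i, j\} \in T}$ has the same distribution under both.

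\begin{theorem}\label{theo:heavy}
Let $p \leq 5$ and let $P, Q$ satisfy Assumption \ref{assu}(ii). If $P$ and $Q$ have the same tree laws, then they are congruent.
\end{theorem}

Assumption \ref{assu}(ii) can be enforced by adding independent $\mathcal{N}(0, I_p)$ noise to each observation. Convolution with this law commutes with isometries and is injective, as its characteristic function has no zeros. Hence, for $p \leq 5$, the tree laws of the jittered data determine \textit{every} distribution on $\R^p$ up to isometry, including finite point clouds.

\section{Iterated distance profiles}

Theorem \ref{theo:main} uses all trees. For densities, we can bound how deep they have to be. A tree has \textit{radius} at most $r$ if one of its vertices is within $r$ edges of all others. For a distribution with bounded support, the tree moments of radius one carry the same information as the law of the distance profile of a random observation. Each further unit of radius is one more round of refinement, in which a point records the joint law of its distance to an observation and that observation's record from the previous round.

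\begin{theorem}\label{theo:depth}
\leavevmode
\begin{itemize}
\item[(i)] Let $2 \leq p \leq 5$ and let $P, Q$ have bounded supports and Lebesgue densities that are continuous almost everywhere. If $M_T(P) = M_T(Q)$ for all $T$ of radius at most $p$, then $P$ and $Q$ are congruent.
\item[(ii)] There are two non-congruent distributions with positive polynomial densities on the unit ball of $\R^4$ whose tree moments of radius one agree.
\end{itemize}
\end{theorem}

By part (ii), the iteration cannot be omitted. Ordinary distance profiles lose information in a dimension where the iterated ones lose none.

\section{Discussion}

Our results concern identifiability and give no rates. It would be useful to know how the size of the smallest separating tree depends on the Gromov--Wasserstein distance between $P$ and $Q$, since this bears on the power of tests based on tree moments. We have also not determined the least sufficient radius in Theorem~\ref{theo:depth}. In particular, we do not know whether radius one is enough for densities in $\R^2$ or $\R^3$.

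For $p \geq 6$, a complete family of distance moments must involve graphs with cycles. The natural next class consists of the series-parallel graphs, whose moments are computed from $B_n$ by matrix products and elementwise products. We leave open whether they are complete under Assumption \ref{assu} in every dimension.

\appendix

\section{Proofs of theoretical results}

For a distribution $P$ with finite moments and a polynomial $f$, let
\begin{align*}
K_k^P f(x) = E \{ \| x - X \|^{2k} f(X) \}.
\end{align*}
Thus $K_k^P 1 = \mu_k^P$, and $K_0^P f$ is the constant $E \{ f(X) \}$. For a rooted weighted tree $T$, let $f_T^P(x)$ be the expectation \eqref{eq:tree} with the variable at the root fixed to $x$. Every such polynomial is obtained from $1$ by products, which glue trees at their roots, and by the operators $K_k^P$, which attach a new root. Moreover, $K_0^P f_T^P = M_T(P)$. We also write
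\begin{align}\label{eq:gamma}
\Gamma(f, h) = \langle \nabla f, \nabla h \rangle = \tfrac{1}{2} \{ \Delta (f h) - f \Delta h - h \Delta f \}.
\end{align}
Laplacian algebras are closed under $\Gamma$, and their isomorphisms preserve it.

We use the following standard facts on spherical harmonics, see, e.g., \citet{daixu}. Every polynomial is a sum of terms $\rho^j h$ with $h$ harmonic and homogeneous. If such an $h$ has degree $\ell$, then
\begin{align}
\Delta (\rho^j h) &= 2 j (2 j + 2 \ell + p - 2) \rho^{j - 1} h, \label{eq:lap} \\
h(\partial) \rho^{j + \ell} &= 2^\ell (j + \ell)(j + \ell - 1) \cdots (j + 1) \rho^{j} h. \label{eq:hobson}
\end{align}
Further, if $\sigma$ is an orthogonally invariant distribution with bounded support, the Funk--Hecke formula gives
\begin{align}\label{eq:funk}
K_k^\sigma (\rho^j h) = \pi(\rho) h,
\end{align}
where the univariate polynomial $\pi$ depends only on $\sigma, k, j$ and $\ell$.

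\begin{lemma}\label{lem:range}
Let $\Pi_k$ be the span of the polynomials $x \mapsto \| x - y \|^{2k}$, $y \in \R^p$.
\begin{itemize}
\item[(i)] $\Pi_k$ contains all polynomials of degree at most $k$.
\item[(ii)] Let $P$ satisfy Assumption \ref{assu} and let $W$ be a linear space of polynomials with $K_k^P W \subset W$. Then $K_k^P$ maps $W \cap \Pi_k$ bijectively onto itself.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:range}]
The space $\Pi_k$ is finite-dimensional and translation invariant, hence closed under differentiation. By \eqref{eq:lap} it contains $\rho^n$ for all $n \leq k$. By \eqref{eq:hobson} it then contains $\rho^j h$ whenever $j + \ell \leq k$, which gives (i).

For (ii), write $\| x - y \|^{2k} = \sum_i a_i(x) b_i(y)$ with as few polynomial terms as possible. Then the $b_i$ are linearly independent and the $a_i$ form a basis of $\Pi_k$. By Assumption \ref{assu}(ii), $\langle f, h \rangle_P = E \{ f(X) h(X) \}$ is an inner product on the polynomials. Hence the operator $K_k^P f = \sum_i \langle b_i, f \rangle_P \, a_i$ has range exactly $\Pi_k$. It is symmetric, so its kernel is orthogonal to its range, and it is injective on $\Pi_k$. It therefore maps the finite-dimensional space $W \cap \Pi_k$ injectively, and thus bijectively, to itself.
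\end{proof}

\begin{lemma}\label{lem:radial}
Let $\Phi: \cA \to \cB$ be an isomorphism of Laplacian algebras and let $\sigma$ be an orthogonally invariant distribution with bounded support. Then $\Phi$ preserves degrees, $K_k^\sigma \cA \subset \cA$, and $\Phi K_k^\sigma = K_k^\sigma \Phi$ on $\cA$. In particular, $\int f \, d\sigma = \int \Phi f \, d\sigma$ for $f \in \cA$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:radial}]
The operators $f \mapsto \Gamma(\rho, f)/2$ and $f \mapsto \rho \Delta f$ preserve $\cA$ and commute with $\Phi$. The first multiplies a homogeneous polynomial by its degree. By \eqref{eq:lap}, the second multiplies a term $\rho^j h$ of total degree $n$ by $2 j (2 n - 2 j + p - 2)$, and these numbers are distinct for $0 \leq j \leq n/2$. Hence each term $\rho^j h$ in the decomposition of an element of $\cA$ belongs to $\cA$. So does $h$, which is a non-zero multiple of $\Delta^j (\rho^j h)$. The polynomial $\Phi h$ is harmonic and homogeneous of the same degree as $h$, and the claims follow from \eqref{eq:funk}.
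\end{proof}

The next proof uses Theorems \ref{theo:algebra} and \ref{theo:rigid}, which are proved afterwards and do not depend on it.

\begin{proof}[Proof of Theorem \ref{theo:main}]
Congruent distributions clearly have the same tree moments. For the converse in (i), translate $P$ and $Q$ to have mean zero. Theorems \ref{theo:algebra} and \ref{theo:rigid} give an orthogonal $g$ with $\mu_k^Q \circ g = \mu_k^P$, that is,
\begin{align*}
E ( \| x - g^{-1} Y \|^{2k} ) = E ( \| x - X \|^{2k} ) \quad \mbox{for all } x \mbox{ and } k.
\end{align*}
By Lemma \ref{lem:range}(i), $g^{-1} Y$ and $X$ have the same moments. By Assumption \ref{assu}(i), they have the same law.

For (ii), let $\rho_1 = \| u \|^2 + \| v \|^2$ and $\rho_2 = \| w \|^2$, omitting $\rho_2$ if $p = 6$. The polynomial $G = \| u \times v \|^2 = \| u \|^2 \| v \|^2 - \langle u, v \rangle^2$ satisfies
\begin{align*}
\Delta G = 4 \rho_1, \quad \Gamma(G, G) = 4 \rho_1 G, \quad \Gamma(\rho_1, G) = 8 G.
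\end{align*}
Since $\Delta \rho_1^2 = 32 \rho_1$, we get for $H = \rho_1^2 - 8 G$ that
\begin{align*}
\Delta H = 0, \quad \Gamma(H, H) = 16 \rho_1^3, \quad \Gamma(\rho_1, H) = 8 H, \quad \Gamma(\rho_2, H) = 0.
\end{align*}
Also, $\Gamma(\rho_i, \rho_i) = 4 \rho_i$, $\Gamma(\rho_1, \rho_2) = 0$, and each $\Delta \rho_i$ is constant. All these identities remain true when $H$ is replaced by $-H$. The polynomials $\rho_1, \rho_2, H$ are algebraically independent. By the chain rule, they generate a Laplacian algebra $\cA$, and the substitution $H \mapsto -H$ defines an isomorphism $\Phi: \cA \to \cA$.

We have $|H| \leq \rho_1^2 \leq \rho^2$, so for $\varepsilon \leq 1/2$ the bodies \eqref{eq:bodies} lie in the ball of radius two. The Hessian of $\rho^2$ is at least $4 \rho I_p$ and that of $H$ is $\mathcal{O}(\rho)$, so they are convex for small $\varepsilon$. Let $P_\pm$ be their uniform distributions, which have mean zero, and let $\sigma$ be uniform on the ball of radius two. Choose univariate polynomials $\pi_n$ that converge boundedly and pointwise on $[0, 24]$ to the indicator of $[0, 1]$. By Lemma \ref{lem:radial}, the two polynomials
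\begin{align*}
K_k^\sigma \{ \pi_n (\rho^2 \pm \varepsilon H) \}
\end{align*}
belong to $\cA$ and are interchanged by $\Phi$. They have degree at most $2k$ and converge to $\sigma(C_\pm) \mu_k^{P_\pm}$. By finite-dimensionality, the limits also belong to $\cA$ and are interchanged by $\Phi$. The case $k = 0$ gives $\sigma(C_+) = \sigma(C_-)$. Thus $\Phi \mu_k^{P_+} = \mu_k^{P_-}$ for all $k$, and the tree moments agree by Theorem \ref{theo:algebra}.

Suppose that an isometry $g$ maps $C_+$ onto $C_-$. It fixes the common centroid $0$, so it is orthogonal, and homogeneity gives $H \circ g = -H$. Now $H = \rho^2$ on the three-dimensional subspace $\{ v = 0, w = 0 \}$. Hence $H = -\rho^2$ on some three-dimensional subspace. The equation $H = -\rho^2$ forces $w = 0$, $\| u \| = \| v \|$ and $\langle u, v \rangle = 0$. The subspace is therefore the graph $v = J u$ of a $3 \times 3$ matrix $J$ that is both orthogonal and skew-symmetric. This is impossible, since a skew-symmetric matrix of odd order is singular.
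\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:algebra}]
Assume first that the tree moments agree. Let $\cA$ and $\cB$ be the linear spans of the $f_T^P$ and the $f_T^Q$, respectively. These are algebras closed under the respective operators $K_k$. Since $E \{ f_T^P(X) f_{T'}^P(X) \}$ is a tree moment,
\begin{align*}
E \Big[ \Big\{ \sum_i c_i f_{T_i}^P(X) \Big\}^2 \Big] = E \Big[ \Big\{ \sum_i c_i f_{T_i}^Q(Y) \Big\}^2 \Big]
\end{align*}
for all finite linear combinations. By Assumption \ref{assu}(ii), one combination is the zero polynomial if and only if the other is. Hence $f_T^P \mapsto f_T^Q$ extends to an algebra isomorphism $\Phi: \cA \to \cB$ with $\Phi K_k^P = K_k^Q \Phi$. In particular, $\Phi \mu_k^P = \mu_k^Q$. As $\mu_1^P = \rho + E \{ d(X_1, X_2)^2 \}/2$, we also have $\rho \in \cA$ and $\Phi \rho = \rho$.

Let $f \in \cA$ and take $k \geq \max(1, \deg f)$. By Lemma \ref{lem:range}, $f = K_k^P h$ for some $h \in \cA$, and then $\Phi f = K_k^Q \Phi h$. Differentiating the kernel gives
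\begin{align*}
\Delta f = 2 k (2 k + p - 2) K_{k - 1}^P h, \qquad \Delta \Phi f = 2 k (2 k + p - 2) K_{k - 1}^Q \Phi h.
\end{align*}
Thus $\cA$ and $\cB$ are closed under $\Delta$, and $\Phi \Delta f = \Delta \Phi f$.

Conversely, let $\Phi$ be given and let $\sigma$ be uniform on the unit ball. Fix $n$. Since $\mu_n^P \in \cA \cap \Pi_n$, Lemmas \ref{lem:range}(ii) and \ref{lem:radial} give $h_n \in \cA$ with $K_n^\sigma h_n = \mu_n^P$ and $K_n^\sigma \Phi h_n = \mu_n^Q$. By Lemma \ref{lem:range}(i), the signed measures $h_n \, d\sigma$ and $\Phi h_n \, d\sigma$ have the same moments up to order $n$ as $P$ and $Q$, respectively. Hence, for $f \in \cA$ and $n \geq 2k + \deg f$,
\begin{align*}
K_k^P f = K_k^\sigma (f h_n) \in \cA, \qquad \Phi K_k^P f = K_k^\sigma (\Phi f \cdot \Phi h_n) = K_k^Q \Phi f.
\end{align*}
Induction on the tree gives $\Phi f_T^P = f_T^Q$, and applying $K_0$ gives $M_T(P) = M_T(Q)$.
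\end{proof}

\begin{lemma}\label{lem:local}
Let $F: U \to N$ and $F': U' \to N$ be real analytic submersions from non-empty open subsets of $\R^p$ onto the same open set $N \subset \R^m$. Assume that $\rho$, $\Gamma(F_i, F_j)$ and $\Delta F_i$ are functions of $F$ on $U$, and that $\rho$, $\Gamma(F'_i, F'_j)$ and $\Delta F'_i$ are the same functions of $F'$ on $U'$. If $p \leq 5$ or $m \geq p - 1$, then there is an isometry $g$ of $\R^p$ that maps some non-empty open subset of $U$ into $U'$ and satisfies $F' \circ g = F$ there.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $s = p - m$ be the dimension of the fibres. We shrink the three sets whenever convenient, always so that $N$ is a ball, $U$ and $U'$ avoid the origin, and each of them is in suitable coordinates the product of $N$ and a ball. Primes denote the objects associated with $F'$. We call a quantity \textit{common} if it is a function of $F$ and its primed version is the same function of $F'$.

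\textit{Preliminaries.} Give $N$ the Riemannian metric whose inverse matrix is $\{ \Gamma(F_i, F_j) \}$. Then $F$ and $F'$ are Riemannian submersions. Vectors tangent to the fibres are called vertical and vectors orthogonal to them horizontal. We identify vector fields $\xi, \eta$ on $N$ with their horizontal lifts, and let $V$ denote a vertical field. Let $\nabla$ and $\bar{\nabla}$ be the Levi-Civita connections of $\R^p$ and $N$, and let $D$ be the vertical part of $\nabla$ acting on vertical fields. By \citet{oneill},
\begin{align}\label{eq:connection}
\nabla_\xi \eta = \bar{\nabla}_\xi \eta + A_\xi \eta, \quad \nabla_V \xi = S_\xi V - A_\xi^* V, \quad [\xi, V] = D_\xi V - S_\xi V.
\end{align}
Here the alternating tensor $A_\xi \eta$ is half the vertical part of $[\xi, \eta]$, the map $A_\xi^*$ is the adjoint of $A_\xi$, and $S_\xi$ is a symmetric operator on the vertical space. Since $\R^p$ is flat, O'Neill's curvature equations give
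\begin{align}
\langle R^N(\xi, \eta) \eta, \xi \rangle &= 3 \| A_\xi \eta \|^2, \label{eq:a} \\
D_\xi (A_\xi \eta) - A_{\bar{\nabla}_\xi \xi} \eta - A_\xi \bar{\nabla}_\xi \eta &= - 2 S_\xi A_\xi \eta, \label{eq:b} \\
D_V (A_\xi \eta) &= (D_\xi S)_\eta V + S_\eta S_\xi V - A_\xi A_\eta^* V, \label{eq:c}
\end{align}
where $R^N$ is the curvature tensor of $N$ and $(D_\xi S)_\eta V = D_\xi (S_\eta V) - S_{\bar{\nabla}_\xi \eta} V - S_\eta D_\xi V$. Equations \eqref{eq:b} and \eqref{eq:c} are the vertical parts of the Euclidean identities $R(\xi, \eta) \xi = 0$ and $R(\xi, V) \eta = 0$, expanded with \eqref{eq:connection}.

By \eqref{eq:connection}, $\Delta F_i$ is the sum of $\tr S_{\nabla F_i}$ and the Laplacian on $N$ of the $i$th coordinate. Hence the one-form $\kappa(\xi) = \tr S_\xi$ is common. The position field $x = \nabla \rho / 2$ is horizontal and satisfies $\nabla_Z x = Z$ for all $Z$, so that
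\begin{align}\label{eq:position}
A_\xi x = 0, \qquad S_x = I.
\end{align}

We will use the following form of the method of moving frames. Suppose that $U$ and $U'$ have orthonormal frames $(E_i)$ and $(E'_i)$ that project to the same vector fields on $N$, and that all coefficients $\langle [E_i, E_j], E_k \rangle$ are common. The fields $(E_i, E'_i)$ are then tangent to the manifold $\{ (x, y) \mid F(x) = F'(y) \}$ and span an involutive distribution on it. By the Frobenius theorem there is an integral manifold, which is locally the graph of a map $g$ carrying one frame to the other. Thus $g$ is a local isometry with $F' \circ g = F$. Taking $N$ to be a point, the same argument applies to any two Riemannian manifolds with orthonormal frames having the same constant coefficients. Finally, a local isometry of $\R^p$ on a connected open set extends to a global one.

\textit{Case 1: $N$ is flat.} By \eqref{eq:a}, $A = A' = 0$. Then \eqref{eq:c} shows that $S_\eta S_\xi$ is symmetric, so the operators $S_\xi$ commute. Choose isometric coordinates $t$ on $N$ around a point $t = 0$, and let $L$ be the fibre over that point. For $t \in \R^m$, let $\xi_t$ be the lift of the constant field $t$ and put $S_t = S_{\xi_t}$. The integral curves of $\xi_t$ are straight lines. Hence $(z, t) \mapsto z + \xi_t(z)$, with $z \in L$, gives local coordinates in which $F$ is the projection to $t$ and the Euclidean metric is
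\begin{align}\label{eq:metric}
\| dt \|^2 + \| \{ I + S_t(z) \} dz \|^2.
\end{align}
The form $\kappa$ is the logarithmic derivative of the volume element of the fibres, that is, $\kappa = d_t \log \det \{ I + S_t(z) \}$. Simultaneous diagonalization gives
\begin{align*}
\det \{ I + S_t(z) \} = \prod_{a = 1}^s ( 1 + \langle \lambda_a, t \rangle ), \qquad \lambda_a \in \R^m.
\end{align*}
As $\kappa$ is common, this polynomial is independent of $z$ and is the same for $L'$. By unique factorization, so is the multiset $\{ \lambda_1, \ldots, \lambda_s \}$. By \eqref{eq:metric}, it now suffices to find a local isometry from $L$ to $L'$ that matches the joint eigenspaces belonging to each $\lambda_a$. For $s = 0$ there is nothing to do.

Fix $t$ such that the numbers $\nu_a = \langle \lambda_a, t \rangle$ differ whenever the $\lambda_a$ do, and take a local orthonormal frame $e_1, \ldots, e_s$ of eigenvectors on $L$. By the Gauss equation, the sectional curvature of $L$ in the plane of $e_a, e_b$ is $\langle \lambda_a, \lambda_b \rangle$. The field $\xi_t$ is parallel in the normal bundle of $L$, so the Codazzi equation says that $C(V, W, Z) = \langle (D_V S_t) W, Z \rangle$ is totally symmetric. Since the $\nu_a$ are constant,
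\begin{align}\label{eq:codazzi}
C(V, e_a, e_b) = (\nu_a - \nu_b) \langle D_V e_a, e_b \rangle.
\end{align}
Thus $C$ vanishes when two of its arguments lie in the same eigenspace.

If there are at most two eigenspaces, then $C = 0$, and they are parallel by \eqref{eq:codazzi}. So $L$ is locally a Riemannian product of their integral manifolds, which have constant curvatures $\| \lambda_a \|^2$ or are one-dimensional. The same holds for $L'$, and the required isometry exists.

Otherwise $s \geq 3$, and $m \geq 2$ by \eqref{eq:position}. Hence $p = 5$ and $s = 3$, with three simple eigenvalues. The computation for this case goes back to \citet{cartan39}. Put $c = C(e_1, e_2, e_3)$. By \eqref{eq:codazzi}, the only possibly non-zero connection coefficients are, up to skew-symmetry,
\begin{gather*}
\alpha = \langle D_{e_1} e_2, e_3 \rangle = \frac{c}{\nu_2 - \nu_3}, \qquad
\beta = \langle D_{e_2} e_3, e_1 \rangle = \frac{c}{\nu_3 - \nu_1}, \\
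\gamma = \langle D_{e_3} e_1, e_2 \rangle = \frac{c}{\nu_1 - \nu_2}.
\end{gather*}
Computing the sectional curvature in the plane of $e_1, e_2$ from these gives
\begin{align*}
\langle \lambda_1, \lambda_2 \rangle = - \alpha \beta + (\alpha + \beta) \gamma = \frac{2 c^2}{(\nu_1 - \nu_3)(\nu_2 - \nu_3)}.
\end{align*}
Hence $c$ and $c'$ are constants with $c' = \pm c$. After changing the sign of $e'_3$ if needed, the two frames have the same constant bracket coefficients, and the method of moving frames gives the isometry.

\textit{Case 2: $N$ is not flat.} After shrinking, $A$ and $A'$ vanish nowhere, by \eqref{eq:a}. By \eqref{eq:position}, the values of $A$ at a point span a space of dimension at most $\min \{ s, \binom{m - 1}{2} \}$. Thus $s \geq 1$ and $m \geq 3$. Our hypothesis leaves only $s = 1$, or $s = 2$ and $m = 3$. In both cases the span is a line, and
\begin{align*}
A_\xi \eta = \omega(\xi, \eta) e_1
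\end{align*}
for an analytic vertical unit field $e_1$ and a nowhere vanishing analytic alternating form $\omega$.

By \eqref{eq:a}, $\omega(\xi, \eta)^2$ is common. Since the fibres are connected, $\omega$ and $\omega'$ descend to forms on $N$. Regarded as analytic functions of the base point and the two vectors, they satisfy $(\omega - \omega')(\omega + \omega') = 0$, so one of the factors vanishes identically. After changing the sign of $e'_1$ if needed, $\omega$ is common. Hence the brackets $[\xi, \eta]$ have common coefficients. If $s = 1$, the only other brackets are $[\xi, e_1] = - \kappa(\xi) e_1$. The method of moving frames, applied to an orthonormal frame of $N$ together with $e_1$, then finishes the proof.

Let $s = 2$. Complete $e_1$ to an analytic orthonormal vertical frame $e_1, e_2$, and put $S^{ab}(\xi) = \langle S_\xi e_a, e_b \rangle$ and $\tau(Z) = \langle D_Z e_1, e_2 \rangle$. The two components of \eqref{eq:b} are
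\begin{align*}
(\bar{\nabla}_\xi \omega)(\xi, \eta) = - 2 \omega(\xi, \eta) S^{11}(\xi), \qquad \omega(\xi, \eta) \tau(\xi) = - 2 \omega(\xi, \eta) S^{12}(\xi).
\end{align*}
The vectors $\xi$ with $\omega(\xi, \cdot) \neq 0$ are dense in each tangent space of $N$. Therefore $S^{11}$ is common, and $\tau(\xi) = - 2 S^{12}(\xi)$ for all horizontal $\xi$. It follows that $S^{22} = \kappa - S^{11}$ is common. Taking the trace of \eqref{eq:c} with $\eta = \xi$ gives
\begin{align*}
\tr (S_\xi^2) = \| \omega(\xi, \cdot) \|^2 - (\bar{\nabla}_\xi \kappa)(\xi),
\end{align*}
so $S^{12}(\xi)^2$ is common. Arguing as for $\omega$, and changing the sign of $e'_2$ if needed, we find that $S^{12}(\xi)$ and $\tau(\xi)$ are common.

For $V = e_a$, the right-hand side of \eqref{eq:c} now has common components in the frame $e_1, e_2$. The left-hand side equals $\omega(\xi, \eta) \tau(e_a) e_2$, because $\omega(\xi, \eta)$ is constant on the fibres. Hence $\tau(e_1)$ and $\tau(e_2)$ are common as well. The remaining brackets are
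\begin{align*}
[\xi, e_a] = D_\xi e_a - S_\xi e_a, \qquad [e_1, e_2] = - \tau(e_1) e_1 - \tau(e_2) e_2,
\end{align*}
and we have shown that all their coefficients are common. The method of moving frames again gives $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:rigid}]
Let $m$ be the rank of $\cA$. It is the largest size of a non-zero determinant $\det \{ \Gamma(f_i, f_j) \}$ with $f_i \in \cA$, so $\cB$ has the same rank. Choose $f_1, \ldots, f_m \in \cA$ and a point $x_0$ in the unit ball at which $\delta = \det \{ \Gamma(f_i, f_j) \}$ does not vanish.

We claim that there is a point $y_0$ with
\begin{align}\label{eq:match}
\Phi f(y_0) = f(x_0) \quad \mbox{for all } f \in \cA.
\end{align}
Given finitely many $h_i \in \cA$, put $h = \sum_i \{ h_i - h_i(x_0) \}^2$. By Lemma \ref{lem:radial}, $h$ and $\Phi h$ have the same moments, and hence the same law, under the uniform distribution on the unit ball. They therefore have the same minimum on the closed ball, namely zero. So the compact sets $\{ y \mid \| y \| \leq 1, \ \Phi f(y) = f(x_0) \}$, $f \in \cA$, have the finite intersection property, which proves the claim.

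Put $F = (f_1, \ldots, f_m)$ and $F' = (\Phi f_1, \ldots, \Phi f_m)$. By \eqref{eq:match}, $F(x_0) = F'(y_0)$ and $\Phi \delta(y_0) \neq 0$. Choose neighbourhoods $U, U'$ of $x_0, y_0$ on which $F, F'$ are submersions with connected fibres onto the same ball $N$. Since $m$ is the rank, each $f \in \cA$ can be written as $f = \bar{f} \circ F$ on $U$, and $\Phi f = \tilde{f} \circ F'$ on $U'$, with $\bar{f}, \tilde{f}$ analytic on $N$.

The chain rule gives $\Gamma(f, f_i) = \sum_j (\partial_j \bar{f} \circ F) \Gamma(f_j, f_i)$, and likewise for $\Phi f$. By Cramer's rule and induction, every partial derivative of $\bar{f}$ has the form $\bar{h}/\bar{\delta}^n$ with $h \in \cA$, and the same derivative of $\tilde{f}$ is $\tilde{h}/\tilde{\delta}^n$. By \eqref{eq:match}, the two Taylor series at $F(x_0)$ agree, so $\bar{f} = \tilde{f}$.

Applying this to $\rho$, $\Gamma(f_i, f_j)$ and $\Delta f_i$ verifies the hypotheses of Lemma \ref{lem:local}. The resulting isometry satisfies $(\Phi f) \circ g = f$ on an open set, and hence everywhere, for all $f \in \cA$. Taking $f = \rho$ shows that $g$ is orthogonal.
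\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:cov}]
Centre both distributions, let $\Sigma$ be the covariance matrix of $P$, and take $\Phi: \cA \to \cB$ from Theorem \ref{theo:algebra}. The homogeneous part of degree two of $\mu_2^P$ is $4 x^{\mathrm{T}} \Sigma x + 2 \tr(\Sigma) \rho$, and it belongs to $\cA$ by the proof of Lemma \ref{lem:radial}. Since $\Gamma(x^{\mathrm{T}} \Sigma x, x^{\mathrm{T}} \Sigma^j x) = 4 x^{\mathrm{T}} \Sigma^{j + 1} x$, all the forms $x^{\mathrm{T}} \Sigma^j x$ belong to $\cA$. Hence so does the squared norm of the projection of $x$ onto each eigenspace of $\Sigma$. At a generic point, these functions have non-zero and mutually orthogonal gradients. Thus $\cA$ has rank at least $p - 1$, Theorem \ref{theo:rigid} applies, and we conclude as in the proof of Theorem \ref{theo:main}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sphere}]
For (i), let $R$ be independent of $X$ and $Y$, equal to zero with probability $1/2$ and otherwise uniform on $[0, 1]$. A polynomial that vanishes almost surely at $R X$ vanishes on the segments from the origin to the support of $P$. Its homogeneous parts then vanish on the support, hence on the sphere, and hence identically. So the laws of $R X$ and $R Y$ satisfy Assumption \ref{assu}. Expanding
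\begin{align*}
\| R_i X_i - R_j X_j \|^2 = (R_i - R_j)^2 + R_i R_j \| X_i - X_j \|^2
\end{align*}
in \eqref{eq:tree} shows that they have the same tree moments. By Theorem \ref{theo:main}, an isometry maps one law to the other. It fixes the origin, which is the only atom of either, and so it is orthogonal and maps $P$ to $Q$.

For (ii), let $P_\pm$ be the two distributions, let $\sigma$ be uniform on the sphere, and take $\cA, \Phi$ from the proof of Theorem \ref{theo:main}(ii). For $f \in \cA$ we have $K_k^{P_\pm} f = K_k^\sigma \{ f (1 \pm H/2) \}$. Lemma \ref{lem:radial} gives $\Phi K_k^{P_+} = K_k^{P_-} \Phi$ on $\cA$, and the tree moments agree by induction on the tree. A congruence would be an orthogonal $g$ with $H \circ g = -H$, which we have already excluded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:heavy}]
Let $b_P(x) = E \{ \exp(- \| x - X \|^2) \}$. This function takes values in $(0, 1]$ and tends to zero at infinity. Let $\chi$ be a bounded measurable function of the edge lengths of a tree. Attaching $n_i$ new leaves to each vertex $i$ shows that $E \{ \chi \prod_i b_P(X_i)^{n_i} \}$ is determined by the tree laws. Hence the edge lengths and the variables $b_P(X_i)$ have the same joint law as their counterparts under $Q$.

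For $t \in (0, 1]$, put
\begin{align*}
\psi(t) = \exp [ - \sup \{ \| x \| \mid b_P(x) \geq t \mbox{ or } b_Q(x) \geq t \} ],
\end{align*}
with $\sup \emptyset = 0$. Then $\psi$ is monotone and $0 < \psi \{ b_P(x) \} \leq e^{- \| x \|}$, and likewise for $Q$. For $\epsilon > 0$, let $P_\epsilon$ and $Q_\epsilon$ have densities proportional to $\psi(b_P)^\epsilon$ and $\psi(b_Q)^\epsilon$ relative to $P$ and $Q$. They satisfy Assumption \ref{assu} and, by the first paragraph, have the same tree moments. Theorem \ref{theo:main} gives isometries $g_\epsilon$ mapping $P_\epsilon$ to $Q_\epsilon$.

As $\epsilon \rightarrow 0$, we have $P_\epsilon \rightarrow P$ and $Q_\epsilon \rightarrow Q$ in total variation. A fixed large ball eventually has mass greater than $1/2$ under both, and so meets its image under $g_\epsilon$. Thus a subsequence of the $g_\epsilon$ converges to an isometry, which maps $P$ to $Q$.
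\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:depth}]
For (i), centre both distributions. Let $\cA_j$ be the span of the $f_T^P$ over rooted trees of height at most $j$, and let $c_j^P(x)$ be the sequence of the values $f_T^P(x)$ for these trees. Each $\cA_j$ is an algebra. As in the proof of Theorem \ref{theo:algebra}, $f_T^P \mapsto f_T^Q$ extends to an algebra isomorphism $\Phi$ from $\cA_p$ onto its counterpart for $Q$, with $\Phi \rho = \rho$. The sequences $c_p^P(X)$ and $c_p^Q(Y)$ have bounded coordinates and equal mixed moments. They therefore have the same law, and we may couple $X$ and $Y$ so that $c_p^P(X) = c_p^Q(Y)$ almost surely.

The sequence $c_{j + 1}^P(x)$ contains all mixed moments of $(\| x - X \|^2, c_j^P(X))$, and so determines the law of this pair, by a rule that is the same for $P$ and $Q$. Call $x$ regular if the density $\varphi_P$ of $P$ is positive and continuous at $x$. Almost surely, $X$ is regular. At a regular point, $\varphi_P(x)$ is a limit of normalized masses of balls around $x$. It is thus a measurable function of $c_1^P(x)$, again the same for $P$ and $Q$. For $1 \leq j < p$, $f \in \cA_j$, regular $x$ and small $\epsilon$,
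\begin{align*}
\int_{\| z - x \| \leq \epsilon} f(z) \, dz = E \left\{ \mathbb{I}( \| x - X \| \leq \epsilon ) \frac{f(X)}{\varphi_P(X)} \right\}.
\end{align*}
The average of $f$ over this ball is $f(x) + \epsilon^2 \Delta f(x) / (2p + 4) + \mathcal{O}(\epsilon^4)$. Consequently, $\Delta f(x)$ is determined by $c_{j + 1}^P(x)$ at regular points, and
\begin{align}\label{eq:coupled}
f(X) = \Phi f(Y), \qquad \Delta f(X) = \Delta \Phi f(Y) \quad \mbox{almost surely}.
\end{align}

Let $m_j$ be the rank of $\cA_j$. By the Jacobian criterion it equals the transcendence degree, so it is the same for $Q$. If $m_1 = 1$, then each $\mu_k^P$ is constant on spheres and is a polynomial in $\rho$. Hence $\mu_k^P = \mu_k^Q$ for all $k$, and $P = Q$. Otherwise $2 \leq m_1 \leq \cdots \leq m_p \leq p$, so $m_j = m_{j + 1} = m$ for some $1 \leq j < p$. Let $F$ consist of $m$ algebraically independent elements of $\cA_j$, and let $F' = \Phi F$.

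Almost surely, $(X, Y)$ lies in the support of the coupling, both points are regular, $F(X) = F'(Y)$, and $F, F'$ have rank $m$ there. Fix such a pair of points. Choose neighbourhoods $U, U'$ of them on which the densities are positive and $F, F'$ are submersions with connected fibres onto the same ball $N$. Since $m_{j + 1} = m$, the sequence $c_{j + 1}^P$ is constant on the fibres in $U$. For $f \in \cA_j$, the polynomial $\Delta f$ is then constant on the regular points of each fibre. Almost every point of $U$ is regular, so Fubini's theorem and continuity show that $\Delta f$, like $f$, is an analytic function of $F$ on $U$. The same holds on $U'$.

The event $(X, Y) \in U \times U'$ has positive probability, and on it $F(X)$ has an absolutely continuous law. By \eqref{eq:coupled}, the functions on $N$ induced by $f$ and $\Delta f$ agree with those induced by $\Phi f$ and $\Delta \Phi f$ on a set of positive measure. Being analytic, they agree everywhere. Since $\cA_j$ is an algebra containing $\rho$, \eqref{eq:gamma} now verifies the hypotheses of Lemma \ref{lem:local}. We obtain an orthogonal $g$ with $(\Phi f) \circ g = f$ for all $f \in \cA_j$, and in particular for $f = \mu_k^P$. We conclude as in the proof of Theorem \ref{theo:main}(i).

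For (ii), identify $\R^4$ with $\mathbb{C}^2$ and consider the harmonic polynomials
\begin{align*}
h = \re (z_1 z_2), \qquad h_+ = \re (z_1^2 z_2), \qquad h_- = \re (z_1^2 \bar{z}_2).
\end{align*}
Let $P_\pm$ have density $1 + (h + h_\pm)/3$ relative to the uniform distribution $\sigma$ on the unit ball. By \eqref{eq:funk}, $\mu_k^{P_\pm}$ is a polynomial in $(\rho, h, h_\pm)$ whose coefficients do not depend on the sign. Under $\sigma$, the arguments $\theta_1, \theta_2$ of $z_1, z_2$ are uniform on the torus and independent of the moduli. The same is true of $(\theta_1 + \theta_2, 2 \theta_1 \pm \theta_2)$ for either sign. Hence the law of $(\rho, h, h_\pm)$ under $\sigma$, and thus also under $P_\pm$, does not depend on the sign. The tree moments of radius one are the expected products of the $\mu_k$, so they agree.

A congruence would preserve the ball and so be orthogonal. Comparing homogeneous parts, it would carry $h$ to $h$ and $h_+$ to $h_-$. But
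\begin{align*}
\Gamma(h, h_+) = ( |z_1|^2 + 2 |z_2|^2 ) \re z_1, \qquad \Gamma(h, h_-) = \re ( z_1^3 + 2 z_1 \bar{z}_2^2 ),
\end{align*}
and the second polynomial is harmonic while the first has Laplacian $16 \re z_1$. Hence $P_+$ and $P_-$ are not congruent.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Boutin and Kemper(2004)]{boutin}
Boutin, M. and Kemper, G. (2004). On reconstructing $n$-point configurations from the distribution of distances or areas. \textit{Advances in Applied Mathematics}, 32:709--735.

\bibitem[Cartan(1939)]{cartan39}
Cartan, \'E. (1939). Sur des familles remarquables d'hypersurfaces isoparam\'etriques dans les espaces sph\'eriques. \textit{Mathematische Zeitschrift}, 45:335--367.

\bibitem[Cartan(1940)]{cartan40}
Cartan, \'E. (1940). Sur des familles d'hypersurfaces isoparam\'etriques des espaces sph\'eriques \`a 5 et \`a 9 dimensions. \textit{Revista de la Universidad Nacional de Tucum\'an, Serie A}, 1:5--22.

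\bibitem[Chen et~al.(2022)]{chen}
Chen, S., Lim, S., M\'emoli, F., Wan, Z., and Wang, Y. (2022). Weisfeiler--Lehman meets Gromov--Wasserstein. In \textit{International Conference on Machine Learning}.

\bibitem[Dai and Xu(2013)]{daixu}
Dai, F. and Xu, Y. (2013). \textit{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer.

\bibitem[Dell et~al.(2018)]{dell}
Dell, H., Grohe, M., and Rattan, G. (2018). Lov\'asz meets Weisfeiler and Leman. In \textit{International Colloquium on Automata, Languages, and Programming}.

\bibitem[Delle Rose et~al.(2023)]{dellerose}
Delle Rose, V., Kozachinskiy, A., Rojas, C., Petrache, M., and Barcel\'o, P. (2023). Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. arXiv:2303.12853.

\bibitem[Dubey et~al.(2024)]{dubey}
Dubey, P., Chen, Y., and M\"uller, H.-G. (2024). Metric statistics: Exploration and inference for random objects with distance profiles. \textit{Annals of Statistics}, 52:757--792.

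\bibitem[Dvo\v{r}\'ak(2010)]{dvorak}
Dvo\v{r}\'ak, Z. (2010). On recognizing graphs by numbers of homomorphisms. \textit{Journal of Graph Theory}, 64:330--342.

\bibitem[Greb\'ik and Rocha(2022)]{grebik}
Greb\'ik, J. and Rocha, I. (2022). Fractional isomorphism of graphons. \textit{Combinatorica}, 42:365--404.

\bibitem[Gromoll and Grove(1988)]{gromoll}
Gromoll, D. and Grove, K. (1988). The low-dimensional metric foliations of Euclidean spheres. \textit{Journal of Differential Geometry}, 28:143--156.

\bibitem[Gromov(1999)]{gromov}
Gromov, M. (1999). \textit{Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser.

\bibitem[M\'emoli(2011)]{memoli}
M\'emoli, F. (2011). Gromov--Wasserstein distances and the metric approach to object matching. \textit{Foundations of Computational Mathematics}, 11:417--487.

\bibitem[M\'emoli and Needham(2022)]{needham}
M\'emoli, F. and Needham, T. (2022). Distance distributions and inverse problems for metric measure spaces. \textit{Studies in Applied Mathematics}, 149:943--1001.

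\bibitem[Mendes(2021)]{mendes}
Mendes, R. A. E. (2021). Lifting isometries of orbit spaces. \textit{Bulletin of the London Mathematical Society}, 53.

\bibitem[Mendes and Radeschi(2020)]{mendesradeschi}
Mendes, R. A. E. and Radeschi, M. (2020). Laplacian algebras, manifold submetries, and the inverse invariant theory problem. \textit{Geometric and Functional Analysis}, 30:536--573.

\bibitem[O'Neill(1966)]{oneill}
O'Neill, B. (1966). The fundamental equations of a submersion. \textit{Michigan Mathematical Journal}, 13:459--469.

\bibitem[Pozdnyakov and Ceriotti(2022)]{pozdnyakov}
Pozdnyakov, S. N. and Ceriotti, M. (2022). Incompleteness of graph neural networks for points clouds in three dimensions. \textit{Machine Learning: Science and Technology}, 3:045020.

\bibitem[Radeschi(2012)]{radeschi}
Radeschi, M. (2012). \textit{Low Dimensional Singular Riemannian Foliations in Spheres}. PhD thesis, University of Pennsylvania.

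\bibitem[Virta(2023)]{virta}
Virta, J. (2023). Measure of shape for object data. arXiv:2312.11378.

\bibitem[Xu and Wu(2026)]{xu}
Xu, A. and Wu, T. (2026). Distance-matrix Wasserstein statistics for scalable Gromov--Wasserstein learning. arXiv:2605.14981.

\end{thebibliography}

\end{document}
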